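# A SHARP BOUND FOR COMBINED DOMAIN SPLITTING VARIANCE ESTIMATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Domain Splitting (Müller and Zhao (1999)) yields one estimate of the error variance for each number of subdomains. We determine how much can be gained by combining these estimates, for an equidistant design, a regression function $g\in C^3[0,1]$, and i.i.d. errors with the first four moments of a normal law. For nonlinear $g$, the best single split wastes of the order of $n^{2/9}$ of the $n$ observations. If $G=g''(0)^2+g''(1)^2>0$, the best linear combination with nonrandom weights summing to one wastes asymptotically $K(2nG/\sigma^2)^{1/6}$, where $K=0.6432\ldots$ is explicit. This constant is exact for an open dense set of $g$, and has relative error at most $10^{-5}$ for all others. For normal errors and $G>0$, no function of the estimates with sup-norm Lipschitz constant at most $n^{1/25}$ improves the order $n^{1/6}$ uniformly over an interval of variances.

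*Key words and phrases:* Deficiency, Domain Splitting, lower bound, Möbius inversion, second order efficiency, variance estimation.

## 1. Introduction

Suppose that the error variance $\sigma^2$ is to be estimated from $n$ observations

$$y_i=g(x_i)+\varepsilon_i,$$

where $g$ is a smooth function on $[0,1]$. Müller and Zhao (1999) cut the interval into $m$ subdomains, fit a line on each, and pool the residuals into a mean square $\hat\sigma_m^2$. The graph of their Domain Splitting Plot displays $\hat\sigma_m^2$ for all $m\le n/3$. They derived the mean and variance of each ordinate and proposed a rule for selecting one of them. We ask how accurately $\sigma^2$ can be estimated when the ordinates are combined.

A well-chosen ordinate already has mean squared error asymptotic to $2\sigma^4/n$ for normal errors, so the question concerns the second order term. In the spirit of Hodges and Lehmann (1970), define the *deficiency* $\Delta_n$ of an estimator $\tilde\sigma^2$ by

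$$E(\tilde\sigma^2-\sigma^2)^2=\frac{2\sigma^4}{n}\Big(1+\frac{\Delta_n}{n}\Big).$$

When $\Delta_n=o(n)$, this is essentially the number of observations lost in comparison with $n^{-1}\sum\varepsilon_i^2$.

Second order properties were studied by Hall and Marron (1990), whose kernel estimator has deficiency $O(n^{2/(4r+1)})$ when $g$ has $r$ derivatives; see Golubev and Krymova (2017) for adaptive estimators. Optimal members of other classes of quadratic estimators were found by Buckley, Eagleson and Silverman (1988) and Hall, Kay and Titterington (1990). Müller and Stadtmüller (1999) and Tong and Wang (2005) combined difference estimates of many lags by regression, and the expansions in Tong, Ma and Wang (2013) give deficiencies of order $n^{1/2}$ for these methods. In curve estimation, Arlot and Genuer (2014) showed that averaging over randomly shifted partitions reduces bias, except in a boundary layer. A boundary layer is also decisive here. We know of no earlier lower bound for combinations of Domain Splitting estimates.

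Under the assumptions of Section 2, a simple regression along the graph reduces the deficiency from order $n^{2/9}$ to $O(n^{1/6})$. Our main result, in Section 3, shows that no linear rule has a smaller order unless $g''$ vanishes at both endpoints. It identifies the best constant, exactly for generic $g$ and to five figures in general. Section 4 extends the lower bound on the order to Lipschitz nonlinear rules under normal errors. Section 5 discusses the limits of these results. Proofs are in Appendices A and B.

## 2. Combining the Splits

We make the following assumptions.

(M1) The design points are $x_i=i/N$, $0\le i\le N$, where $N=n-1$.

(M2) The function $g$ is fixed and three times continuously differentiable on $[0,1]$.

(M3) The errors are i.i.d., with $E\varepsilon_i=E\varepsilon_i^3=0$, $E\varepsilon_i^2=\sigma^2>0$ and $E\varepsilon_i^4=3\sigma^4$.

Condition (M3) is the one under which Müller and Zhao state their variance formula. For $1\le m\le n/3$, the subdomains are $((j-1)/m,j/m]$, $1\le j\le m$, with $0$ added to the first. Let $P_m$ be the hat matrix of the piecewise linear fit and $Q_m=I-P_m$. Then $\hat\sigma_m^2=y^TQ_my/(n-2m)$.

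A *linear rule* is an estimator

$$\tilde\sigma^2=\sum_{m\le n/3}c_m\hat\sigma_m^2,\qquad \sum_m c_m=1. \tag{2.1}$$

The constraint says that the rule is unbiased for linear $g$. The weights are nonrandom. They may have any sign and size, and may depend on $n$, $g$ and $\sigma$.

Put $w_m=nc_m/(n-2m)$, $A=\sum w_mQ_m$, $S=I-A$ and $\mathbf g=(g(x_i))$. Then $\tilde\sigma^2=y^TAy/n$ and $\operatorname{tr}S=0$. The variance formula for quadratic forms gives

$$\Delta_n=\|S\|^2+\frac{2|A\mathbf g|^2}{\sigma^2}+\frac{(\mathbf g^TA\mathbf g)^2}{2\sigma^4}, \tag{2.2}$$

where $\|\cdot\|$ is the Frobenius norm and $|\cdot|$ the Euclidean norm. For a single split and nonlinear $g$, Lemma 1(d) below shows that (2.2) has order $m+n^2m^{-8}$, which is at best $n^{2/9}$. We write $\Delta_n^*$ for the smallest deficiency of a linear rule.

One statement needs a further condition. Let $\bar Q_mg$ be the residual of the $L^2[0,1]$ projection of $g$ on the functions that are linear on each of the $m$ subdomains. Let $\|w\|_*^2=\sum m^{-4}w_m^2$.

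(R) There is $c>0$ such that $\|\sum w_m\bar Q_mg\|_{L^2}\ge c\|w\|_*$ for all finitely supported $w$.

## 3. Asymptotic Behavior

Define $G=g''(0)^2+g''(1)^2$ and, with $\zeta$ the Riemann zeta function,

$$K=\frac{2^{9/2}\,\Gamma(1/3)^2}{3^{10/3}\,\pi^{5/3}}\prod_{j=1}^\infty\frac{\zeta(6j-1)^2}{\zeta(6j)^2}=0.6432\ldots. \tag{3.1}$$

**Theorem 1.** *Assume* (M1)-(M3).

(a) *If $G>0$ and $M=(2nG/\sigma^2)^{1/6}$, then*

$$0.99999\,K\le\liminf_{n\to\infty}\frac{\Delta_n^*}{M}\le\limsup_{n\to\infty}\frac{\Delta_n^*}{M}\le K.$$

(b) *If in addition* (R) *holds, then $\Delta_n^*/M\to K$. Condition* (R) *holds on an open dense subset of $C^3[0,1]$ containing all polynomials of degree exactly two.*

(c) *If $G=0$, then $\Delta_n^*=o(n^{1/6})$.*

The bias of a single split is governed by $\int g''^2$. This quantity is absent from Theorem 1, where only the curvature at the two endpoints matters.

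The lower bound rests on a confounding. A perturbation of $g$ within distance of order $1/M$ of an endpoint moves the expected graph by a smooth function of $m/M$. To leading order, the same movement results from a weak stationary perturbation of the error covariance, which does change the error variance.

The weights that approach $K$ depend on the divisors of $m$. Up to truncation and a small correction, they are

$$w_m=\frac1M\sum_{d\mid m}\mu(d)\,f_1\Big(\frac{m}{dM}\Big), \tag{3.2}$$

where $\mu$ is the Möbius function and $f_1$ is smooth. They cancel the residuals of $g$ that would otherwise accumulate near interior rational points. These weights require $G/\sigma^2$, but the order $n^{1/6}$ can be reached without it.

**Theorem 2.** *Assume* (M1)-(M3). *The intercept in the least squares regression of $\hat\sigma_m^2$ on $m^{-4}$, over $n^{1/6}<m\le2n^{1/6}$, has deficiency $O(n^{1/6})$.*

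A regression of this kind is mentioned in Section 6 of Müller and Zhao (1999) as a source of information on $\int g''^2$.

**Example 1.** For $g(x)=x^2$ we have $\Delta_n^*\sim K(16n/\sigma^2)^{1/6}$. The residual mean square of a global quadratic fit has deficiency $3n/(n-3)$. Thus the loss comes from the method and is not inherent in the data.

**Example 2.** After rescaling to $[0,1]$, the second example of Müller and Zhao is $g(x)=\sin4\pi x$, which falls under part (c). Adding a large multiple of it to $x^2$ makes $\int g''^2$ as large as we please, and leaves the bounds in part (a) unchanged.

## 4. Nonlinear Rules

Now let $\tilde\sigma^2=\varphi_n(\hat\sigma_1^2,\ldots,\hat\sigma^2_{[n/3]})$, where

$$|\varphi_n(z)-\varphi_n(z')|\le n^{1/25}\max_m|z_m-z'_m|. \tag{4.1}$$

This covers minima, medians and trimmed means over any fixed part of the graph, values of an isotonic fit to the graph, and penalized minima $\min_m(1+a_m)\hat\sigma_m^2$ with bounded $a_m$. The function $\varphi_n$ may depend on $g$. Since constants satisfy (4.1), we must let $\sigma^2$ vary.

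**Theorem 3.** *Assume* (M1), (M2), *i.i.d. $\mathcal N(0,\sigma^2)$ errors and $G>0$. For $0<a<b<\infty$ there is $c>0$ such that every sequence of rules satisfying* (4.1) *has*

$$\liminf_{n\to\infty}\ n^{-1/6}\sup_{a\le\sigma^2\le b}\Delta_n\ge c.$$

## 5. Discussion

Under (M1)-(M3), piecewise quadratic fits on about $n^{2/13}$ subdomains have deficiency $O(n^{2/13})$, by the calculation leading to (2.2). This is the rate of Hall and Marron for $r=3$. Since $2/13<1/6$, linear rules cannot match it when $G>0$, even with weights chosen for the true $g$.

Some questions remain open. Theorem 3 does not cover discontinuous rules, including the selection rule (5.1) of Müller and Zhao. Our bounds concern the pooled ordinates and not the individual subdomain mean squares. Finally, we do not know whether (R) can be dropped from Theorem 1(b). The small gap in part (a) arises in the proof as a Blaschke product over the zeros of $\zeta$.

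## Appendix A. Auxiliary Results and Proofs

Throughout, $M$ has exact order $n^{1/6}$, $L=n^{1/3}$, and $n$ is large. Constants may depend on $g$, $\sigma$ and fixed auxiliary functions. For functions, $\|\cdot\|$ is the $L^2$ norm on $[0,1]$ or $(0,\infty)$. Given weights $w$, we write $\bar A=\sum w_m\bar Q_m$. With $\{x\}$ the fractional part, let

$$b(x)=\{x\}^2-\{x\}+\tfrac16=\pi^{-2}\sum_{k\ge1}k^{-2}\cos2\pi kx.$$

The projection $\bar P_m=I-\bar Q_m$ has the symmetric kernel $\bar P_m(x,x+t)=m\,p(mx,mt)$, $t\ge0$. Here $p$ has period one in its first argument, and

$$p(a,t)=\big[1+12(a-\tfrac12)(a+t-\tfrac12)\big]1_{\{a+t<1\}},\qquad0\le a<1.$$

Its mean over $a$ is $\rho(t)=(2-4t+2t^3)1_{\{t\le1\}}$.

**Lemma 1.** *The following hold uniformly in $m\le n/3$.*

(a) *$P_m(i,j)=O(m/n)$, and $P_m(i,j)=0$ if $|x_i-x_j|>1/m$. For Lipschitz $Y$,*

$$N^{-1}\sum_{i,j}Y(x_i,x_j)P_m(i,j)=\iint Y\bar P_m+O\big((m\sup|Y|+\operatorname{Lip}Y)/n\big).$$

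(b) *$(Q_m\mathbf g)_i=\bar Q_mg(x_i)+O(1/(mn))$, and $\bar Q_mg(x)=g''(x)b(mx)/(2m^2)+r_m(x)$, where $|r_m|\le Cm^{-3}\sup|g'''|$.*

(c) *If $w$ is supported on $m\le L$, then $n^{-1/2}|A\mathbf g|=\|\bar Ag\|+O(n^{-1/6}\|w\|_*)$.*

(d) *With $\gamma=\int g''^2$, there are numbers $\eta_m$ such that $\sum m^2\eta_m^2<\infty$ and*

$$n^{-1}|Q_m\mathbf g|^2=m^{-4}(\gamma/720+\eta_m)+O(m^{-6}+m^{-3}n^{-1}).$$

**Proof.** A subdomain contains $k=N/m+O(1)$ points, with $k\ge3$. Their mean is within $O(1/n)$ of the midpoint, and their centered sum of squares is $k(k^2-1)/(12N^2)$. For two points of the same subdomain, therefore,

$$NP_m(i,j)=\bar P_m(x_i,x_j)+O(m^2/n). \tag{A.1}$$

Riemann sums on the $m$ diagonal blocks give (a).

On a subdomain, $g$ differs from a line by a function of size $O(m^{-2})$ with derivative $O(m^{-1})$. This gives the first claim in (b), and shows that $\bar Q_mg$ obeys the same two bounds there. The second claim follows from $\bar Q_mx^2=m^{-2}b(mx)$ and Taylor's formula.

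For (c), view $Q_m\mathbf g$ as a step function on the intervals $[i/n,(i+1)/n)$. It differs from $\bar Q_mg$ by $O(1/(mn))$, except on a set of measure $O(m/n)$ where the difference is $O(m^{-2})$. The $L^2$ distance is thus $O(m^{-3/2}n^{-1/2})$, and $\sum_{m\le L}|w_m|m^{-3/2}\le L\|w\|_*$.

For (d), the left side is $\|\bar Q_mg\|^2+O(m^{-3}n^{-1})$. By Taylor's formula, $\|\bar Q_1h\|^2=\iint k_0(a,a')h''(a)h''(a')\,da\,da'$ for a bounded symmetric kernel $k_0$ with

$$\int k_0(a,a')\,da'=\frac12\int_a^1(x-a)b(x)\,dx=\frac1{720}-\frac1{8\pi^4}\sum_kk^{-4}\cos2\pi ka.$$

Rescale this to each subdomain, where $g''(x)g''(x')=[g''(x)^2+g''(x')^2]/2+O(m^{-2})$. We obtain (d) with $\eta_m=-(8\pi^4)^{-1}\sum_kk^{-4}\gamma_{km}$, where $\gamma_\ell=\int g''(x)^2\cos2\pi\ell x\,dx$. Integration by parts and Bessel's inequality give $\sum\ell^2\gamma_\ell^2<\infty$. ∎

We record two facts about cosine series. With $F_\ell=\sum_{m\mid\ell}w_m$,

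$$\Phi_w(x):=\sum_mw_mm^{-2}b(mx)=\pi^{-2}\sum_\ell\ell^{-2}F_\ell\cos2\pi\ell x.$$

The triangle inequality and Möbius inversion give $\|w\|_*/\zeta(2)\le\|F\|_*\le\zeta(2)\|w\|_*$. This is a standard argument for dilated systems (Hedenmalm, Lindqvist and Seip (1997)), and a similar change of variables underlies Selberg's sieve. Together with Lemma 1(b), it yields

$$\|\Phi_w\|\asymp\|w\|_*,\qquad\sup\big|\bar Ag-\tfrac12g''\Phi_w\big|\le C\sum|w_m|m^{-3}\le C\|w\|_*. \tag{A.2}$$

Next, let $h$ have bounded variation on $(0,\infty)$ and be $O((1+u)^{-2})$. Put $H_h(x)=\sum_{\ell\ge1}h(\ell/M)\cos2\pi\ell x$. Summation by parts gives $|H_h(x)|\le C\min\{M,1/(x(1-x))\}$. By Parseval's identity and symmetry about $1/2$, for continuous $\chi$,

$$\int_0^1|H_h|=O(\log M),\qquad\|\chi H_h\|^2=\frac M4\big[\chi(0)^2+\chi(1)^2\big]\|h\|^2+o(M). \tag{A.3}$$

The next lemma allows us to handle weights of arbitrary sign and size.

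**Lemma 2.** *For all weights $(w_m)_{m\le n/3}$, we have $\sum_{m\le L}|w_m|\le C(\log n)^{1/2}\|S\|$.*

**Proof.** Off the diagonal, $S$ equals $\sum w_mP_m$. Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $p_k(t)=\int_0^1p(a,t/k)e(-ka)\,da$, for $1/2<t<2$. For $k\ge2$, integration by parts shows that $p_k$ lies in the span of the six analytic functions $t^j$, $t^je(t)$, $0\le j\le2$. The function $p_1$ does not, since it vanishes on $[1,2)$ and $p_1(t)\sim-2(1-t)$ as $t\uparrow1$. Hence there is a complex $\psi\in C_c^\infty(1/2,2)$ with $\int\psi p_k=1_{\{k=1\}}$ for all $k\ge1$.

Set $Y_\ell(x,x')=e(-\ell x)\psi(\ell(x'-x))$. By periodicity, $\iint Y_\ell\bar P_m$ vanishes unless $\ell=km$, in which case it equals $k^{-1}\int\psi p_k$. Thus $\iint Y_\ell\bar P_m=1_{\{\ell=m\}}$.

Let $a_\ell=N^{-1}\sum_{i,j}Y_\ell(x_i,x_j)S(i,j)$ and $\Sigma(x)=\sum_{m\le x}|w_m|$. Terms with $m>2\ell$ contribute nothing to $a_\ell$, because the supports are disjoint. Lemma 1(a) then gives

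$$a_\ell=w_\ell+O(\ell/n)\,\Sigma(2\ell).$$

Extend $S$ by zero to columns $j>N$. For $\ell\le16L$, the arrays $N^{-1}Y_\ell(i/N,j/N)$, $0\le i<N$, $j>i$, are orthogonal, as one sees by summing over $i$ with $j-i$ fixed. Their squared norms are $O(1/\ell)$, so $\sum\ell|a_\ell|^2\le C\|S\|^2$. It follows that

$$\Sigma(x)\le C(\log n)^{1/2}\|S\|+Cn^{-1/3}\Sigma(2x),\qquad x\le8L. \tag{A.4}$$

To close the recursion, let $j_m=[N/m]$. The row $P_m(0,j)$ is affine in $j\le j_m$ and zero afterwards, with $P_m(0,j_m)=(2-2j_m)/((j_m+1)(j_m+2))$. For $m\le16L$, the integer $j_m$ differs from every other $j_{m'}$ by at least two. Hence

$$S(0,j_m)-2S(0,j_m+1)+S(0,j_m+2)=w_mP_m(0,j_m),$$

which gives $\Sigma(16L)\le Cn\log n\,\|S\|$. Four applications of (A.4) finish the proof. ∎

Call $\beta$ a *cutoff* if it is smooth on $[0,\infty)$, equals one near zero, and decreases rapidly with all its derivatives. For a cutoff, define

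$$\theta(h)=\tfrac12-h^2\int_0^{1/h}u\beta(u)\,du,\qquad\kappa=\tfrac14(D+1)(D+2)(D+4)\theta,\qquad D=h\frac d{dh}.$$

Then $\kappa$ is smooth on $[0,\infty)$, has bounded support, and $\kappa(0)=1$. The operator taking $f$ to $\int_0^1f(ht)t^{j-1}dt$ inverts $D+j$. Applying this to the three terms of $\rho$ gives

$$2\int_0^1\kappa(ht)\rho(t)\,dt=(2-D)\theta(h)=1-\beta(1/h). \tag{A.5}$$

Let $U$ be the matrix with entries $M\kappa(M|x_i-x_j|)/N$.

**Lemma 3.** *Suppose $\|S\|^2=O(M)$, and let $A'=\sum_{m\le L}w_mQ_m$. Then $|A\mathbf g-A'\mathbf g|=o(M^{1/2})$ and, for every cutoff,*

$$\Big|1-\sum_{m\le L}w_m\beta(m/M)\Big|\le\sqrt2\,\|\kappa\|\,\frac{\|S\|}{M^{1/2}}+o(1). \tag{A.6}$$

**Proof.** The matrix $A''=A-A'$ annihilates linear vectors and is supported on the band $|x_i-x_j|\le1/L$. By Lemma 2 and $\|P_m\|^2=2m$, its off-diagonal part has squared norm $O(LM\log n)$. In row $i$, subtract from $g$ its tangent at $x_i$. The Cauchy-Schwarz inequality gives

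$$|A''\mathbf g|^2\le C(LM\log n)(n/L)L^{-4}=o(M).$$

Similarly, subtract the constant $M/N$ from $U$. The result vanishes on the diagonal and has norm $O(M^2L^{-3/2})$ on the band. Hence $\operatorname{tr}UA''=O((M\log n)^{1/2})$.

For $m\le L$, Lemma 1(a) and (A.5) give $\operatorname{tr}UQ_m=M[\beta(m/M)+O(L/n)]$. Also $\operatorname{tr}U\sim M$ and $\|U\|^2\sim2M\|\kappa\|^2$. Insert these in $\operatorname{tr}U=\operatorname{tr}US+\operatorname{tr}UA'+\operatorname{tr}UA''$ and use Lemma 2. ∎

The constant $K$ comes from the strip $\Omega=\{-5/2<\operatorname{Re}s<1/2\}$. The function $\phi(s)=\sin(\pi s/6)/\sin(\pi(1-s)/6)$ maps $\Omega$ conformally onto the unit disc, with $\phi(0)=0$ and $\phi'(0)=\pi/3$. Harmonic measure at $0$ is therefore

$$d\omega=\frac{|ds|}{24\,|\sin(\pi(1-s)/6)|^2}.$$

Let $\mathcal F$ be the set of real $f\in C_c^\infty(0,\infty)$ with $\int f=1$, and write $\tilde f(s)=\int f(u)u^sdu$. The following is a version of Szegő's theorem (Grenander and Szegő (1958)).

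**Lemma 4.** *Let $q>0$ be continuous on $\partial\Omega$, with $q(\bar s)=q(s)$ and $|\log q(s)|\le C\log(2+|s|)$. Then*

$$\inf_{f\in\mathcal F}\int_{\partial\Omega}q|\tilde f|^2|ds|\le\mathcal G(q):=6\exp\int\log q\,d\omega.$$

**Proof.** Let $\Psi$ be analytic in $\Omega$ and real on the real axis, with real part the Poisson integral of $\log q$. Put $\Psi_1(s)=e^{(\Psi(0)-\Psi(s))/2}/[2\sin(\pi(1-s)/6)]$, so that $\Psi_1(0)=1$. The modulus $|\Psi_1|$ is continuous on $\bar\Omega$ and decays exponentially, and $\int q|\Psi_1|^2|ds|=\mathcal G(q)$.

As $r\uparrow1$, the integrals for $\Psi_1(rs)$ tend to the same value, by dominated convergence. Each $\Psi_1(rs)$ is analytic and exponentially decreasing in a wider strip. By Mellin inversion it equals $\tilde f(s)$ for a real $f$ such that $u^{1+a}f(u)$ is a Schwartz function of $\log u$, for every $a\in[-5/2,1/2]$. Since $q$ grows at most polynomially, smooth truncation and renormalization of $f$ change the integral arbitrarily little. ∎

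Let $\hat\rho(s)=\int_0^1\rho(t)t^{s-1}dt=2(3-s)/[s(s+1)(s+3)]$. From now on,

$$q(s)=\begin{cases}|\hat\rho(s)|^2/\pi,&\operatorname{Re}s=1/2,\\ |\zeta(-s)|^2/(32\pi^5),&\operatorname{Re}s=-5/2,\end{cases}\qquad q^*(s)=\frac1{4\pi^2|s|^2q(s)}.$$

Put $q^{**}(s)=q^*(s)|s\zeta(1+s)|^2$. All three weights satisfy the conditions of Lemma 4, by the Euler product and the functional equation of $\zeta$.

**Lemma 5.** *$\mathcal G(q)=K$, $\mathcal G(q^*)=1/K$, and $\mathcal G(q^{**})\le1/(0.99999K)$.*

**Proof.** Let $\omega_+$ and $\omega_-$ be the parts of $\omega$ on the right and left lines. Integrating $e^{\pm\xi s}$ against $\omega$ shows that their Fourier transforms in $\operatorname{Im}s$ are $\sinh(5\xi/2)/\sinh3\xi$ and $\sinh(\xi/2)/\sinh3\xi$. Their masses are $5/6$ and $1/6$. Frullani's integral for the logarithm and Malmstén's integral for $\log\Gamma$ give, for $a\ge0$,

$$\exp\int\log|s+a|\,d\omega_+=6^{5/6}\,\frac{\Gamma((a+6)/6)}{\Gamma((a+1)/6)}.$$

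Since $|3-s|=|s+2|$ on the right line,

$$\exp\int\log|\hat\rho|^2d\omega_+=4^{5/6}\,6^{-10/3}\,\tfrac{64}3\,\Gamma(1/3)^2.$$

Expanding $\log\zeta$ over prime powers $r=p^k$,

$$\int\log|\zeta(-s)|\,d\omega_-=\sum_{p,k}\frac1k\,\frac{r^{-5}-r^{-6}}{1-r^{-6}}=\sum_{j\ge1}\log\frac{\zeta(6j-1)}{\zeta(6j)}.$$

Collecting factors gives (3.1). Next, $\log|s/\phi(s)|$ is harmonic with logarithmic growth, so $\int\log|s|\,d\omega=\log(3/\pi)$. Hence $\mathcal G(q)\mathcal G(q^*)=1$.

The entire function $s\zeta(1+s)$ equals one at zero and grows polynomially in $\bar\Omega$. It has no singular inner factor at the ends of the strip, being bounded below on $\operatorname{Re}s=1/4$. By the Poisson-Jensen formula,

$$\log\frac{\mathcal G(q^{**})}{\mathcal G(q^*)}=\sum_z\log|\phi(z-1)|^{-2}\le\sum_z\frac1{\cosh(\pi\operatorname{Im}z/3)-1},$$

where $z$ runs over the nontrivial zeros of $\zeta$. None of these is real. The number with $0<\operatorname{Im}z\le T$ is zero for $T=14$, one for $T=21$, and at most $T\log T$ for $T\ge21$ (see Edwards (1974), Chapter 6). The last sum is therefore below $2\times10^{-6}$. ∎

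**Proof of the lower bounds in Theorem 1.** Here $M^6=2nG/\sigma^2$. We may restrict attention to sequences of rules with $\Delta_n=O(M)$. For a cutoff $\beta$, define

$$\nu(u)=u^2\sum_{d\ge1}\mu(d)\beta(du),\qquad\Theta(s)=-\int_0^\infty\beta'(u)u^{-s}du.$$

Both $\nu$ and $\nu'$ are bounded and rapidly decreasing, and $\sum_kk^{-2}\nu(ku)=u^2\beta(u)$. By (A.5) and termwise integration,

$$\int\kappa(t)t^{s-1}dt=\frac{\Theta(s)}{2s\hat\rho(1-s)},\qquad\int\nu(u)u^{-s-3}du=-\frac{\Theta(s)}{s\zeta(-s)},$$

on the right and left lines respectively. Parseval's identity for Mellin transforms gives

$$V^*(\beta):=2\|\kappa\|^2+16\pi^4\|\nu\|^2=\int_{\partial\Omega}q^*|\Theta|^2|ds|.$$

We shall prove, for two classes of cutoffs, that

$$\Big|\sum_{m\le L}w_m\beta(m/M)\Big|\le4\pi^2\|\nu\|\Big(\frac{2|A\mathbf g|^2}{\sigma^2M}\Big)^{1/2}+o(1). \tag{A.7}$$

Adding (A.6) and (A.7), and applying the Cauchy-Schwarz inequality with (2.2), then yields

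$$\liminf\Delta_n/M\ge1/V^*(\beta). \tag{A.8}$$

*General $g$.* For $f\in\mathcal F$, take

$$\beta(u)=\frac1{2u^2}\int_0^\infty f''(t)b(ut)\,dt=1-\frac1u\sum_{j\ge1}f(j/u). \tag{A.9}$$

The second equality follows from two integrations by parts. With the Fourier series of $b$, the two expressions show that $\beta$ is a cutoff and that $\nu(u)=(2\pi^2)^{-1}\int f''(t)\cos2\pi ut\,dt$. Thus $4\pi^2\|\nu\|=\|f''\|$. The second expression also gives $\Theta(s)=s\zeta(1+s)\tilde f(s)$.

Let $v(x)=g''(0)f''(Mx)+g''(1)f''(M(1-x))$ and $\mathbf v=(v(x_i))$. We claim that, uniformly in $m\le n/3$,

$$n^{-1}\mathbf v^TQ_m\mathbf g=GM^{-3}\big[\beta(m/M)+O(1/M)\big]. \tag{A.10}$$

By Lemma 1(b), the left side is $\int v\,\bar Q_mg+O(1/n)$. Consider the endpoint $0$; the other is symmetric. The quadratic Taylor polynomial of $g$ at $0$ contributes exactly $g''(0)^2M^{-3}\beta(m/M)$. Let $g_1$ be the remainder, and let $f$ be supported in $(0,t_0)$.

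If $m\le M/t_0$, then $f''(Mx)$ is supported in the first subdomain and is orthogonal to linear functions. We may then replace $\bar Q_mg_1$ by $g_1$, which is $O(M^{-3})$ on the support. If $m>M/t_0$, then $\bar Q_mg_1$ itself is $O(M^{-3})$ there. Either way the remainder contributes $O(M^{-4})$, proving (A.10).

Multiply (A.10) by $w_m$ and sum over $m\le L$. Lemmas 2 and 3, with $|\mathbf v|^2\sim nG\|f''\|^2/M$, give (A.7). Now (A.8) and Lemmas 4 and 5, applied to $q^{**}$, prove the lower bound in (a).

*Under* (R). Let $\beta$ be any cutoff, and let $w'$ be $w$ restricted to $m\le L$. Lemma 3, Lemma 1(c) and (R) give $\|w'\|_*=O(M^{-5/2})$. Comparing Fourier coefficients,

$$\sum_{m\le L}w_m\beta(m/M)=2\pi^2M^2\int_0^1H_\nu\Phi_{w'}.$$

Let $\chi$ be linear with $\chi(0)=2g''(0)/G$ and $\chi(1)=2g''(1)/G$. The product $H_\nu\Phi_{w'}$ is symmetric about $1/2$, and the symmetric part of $1-\chi g''$ vanishes at both endpoints. By (A.2) and (A.3),

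$$\int H_\nu\Phi_{w'}=\int\chi H_\nu\,g''\Phi_{w'}+o(M^{-2})=2\int\chi H_\nu\,\bar A'g+o(M^{-2}).$$

As $\|\chi H_\nu\|^2\sim M\|\nu\|^2/G$, we obtain (A.7) again. The choice $\beta(u)=\int_0^{1/u}f$ gives $\Theta=\tilde f$. Hence (A.8) and Lemmas 4 and 5 yield $\liminf\Delta_n^*/M\ge K$. ∎

**Proof of the assertion about (R).** Consider $\mathcal T_gw=\sum w_m\bar Q_mg$ on the space with norm $\|\cdot\|_*$. By (A.2) its norm is at most $C\|g\|_{C^3}$, so (R) is an open condition. For $g$ of degree two, (R) is immediate from (A.2), since $r_m=0$.

In general, $\mathcal T_g$ differs from $w\mapsto g''\Phi_w/2$ by a Hilbert-Schmidt operator, because $\sum m^4\|r_m\|^2<\infty$. As $\Phi_w$ is symmetric, $w\mapsto g''\Phi_w/2$ is bounded below if $g''(x)$ and $g''(1-x)$ have no common zero. We can arrange this by adding an arbitrarily small cubic to $g$, since the pairs $(a,a')$ for which $g''+a+a'x$ fails the condition form a null set.

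Then $\mathcal T_g+z\mathcal T_{x^2}$ has closed range and finite-dimensional kernel for all complex $z$ that are nonreal or sufficiently small. This set of $z$ is connected, and the operator is injective for large $|z|$. For a linear pencil of semi-Fredholm operators, the kernel dimension is constant in a punctured neighborhood of each point (Kato (1976), Theorem IV.5.31). The kernel is therefore trivial outside a discrete set. So (R) holds for $g+zx^2$ for all small real $z\ne0$. ∎

**Proof of Theorem 2.** Call weights *regular* if they are $O(1/M)$ and supported in $[M/C,CM]$ for some $C$. For regular weights, Lemma 1(d) and the Cauchy-Schwarz inequality give

$$\mathbf g^TA\mathbf g=\frac{n\gamma}{720}\sum w_mm^{-4}+o(M^{1/2}). \tag{A.11}$$

Under (2.1) they also satisfy $1-\sum w_m=O(M/n)$, so that $\|S-\sum w_mP_m\|=o(1)$.

With $M=n^{1/6}$, the intercept has regular weights, with $\sum c_m=1$, $\sum c_mm^{-4}=0$ and $w_m=c_m(1+O(M/n))$. The last term of (2.2) is thus $o(M)$. The first is $O(M)$, since $\|P_m\|^2=2m$. The second is $O(n\|w\|_*^2)=O(M)$, by Lemma 1(c) and (A.2). ∎

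**Proof of the upper bounds in Theorem 1.** Fix $f\in\mathcal F$ and put $f_1(u)=\sum_kk^{-1}f(u/k)$. This function vanishes near zero and is bounded, as is its derivative. Let $w^0$ be given by (3.2), so that its divisor sums are $F_\ell=f_1(\ell/M)/M$. Let $w'$ be $w^0$ restricted to $m\le TM$, where $T$ lies beyond the support of $f$. Only boundedly many $d$ contribute to $w'$, so $w'$ is regular. For continuous $\chi$,

$$\sum w'_m\chi(m/M)\to\int_0^T\chi(u)\sum_d\frac{\mu(d)}df_1(u/d)\,du=\int\chi f. \tag{A.12}$$

The $k$th Fourier coefficient of $p(\cdot,t)$ is $O(1/|k|)$, uniformly in $t$. Hence

$$\int_0^1p(mx,mt)p(m'x,m't)\,dx=\rho(mt)\rho(m't)+O\Big(\frac{\gcd(m,m')^2}{mm'}\Big).$$

Using (A.1), we find for $m,m'\asymp M$ that

$$\operatorname{tr}P_mP_{m'}=2mm'\int_0^\infty\rho(mt)\rho(m't)\,dt+O\big(1+\gcd(m,m')^2/M\big).$$

The sum of $\gcd(m,m')^2$ over $m,m'\le TM$ is $O(M^3)$. With $k_f(t)=\int f(u)u\rho(ut)\,du$, (A.12) therefore gives

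$$\Big\|\sum w'_mP_m\Big\|^2=2M\|k_f\|^2+o(M). \tag{A.13}$$

Next, $\Phi_{w^0}=\pi^{-2}M^{-3}H_h$ with $h(u)=f_1(u)/u^2$. Moreover,

$$\|w^0-w'\|_*\le CM^{-5/2}\sum_dd^{-2}\min\{1,(d/T)^{3/2}\}\le CM^{-5/2}/T,$$

where $C$ does not depend on $T$. By Lemma 1(c), (A.2) and (A.3),

$$n^{-1/2}\Big|\sum w'_mQ_m\mathbf g\Big|\le M^{-5/2}\Big[\frac{G^{1/2}\|h\|}{4\pi^2}+\frac CT+o(1)\Big]. \tag{A.14}$$

To remove the bias, add weights $w''$ that are constant on $\delta M<m\le2\delta M$ and zero elsewhere, chosen so that $\sum(w'_m+w''_m)m^{-4}=0$. For fixed $T$, the constant is $O(\delta^3/M)$. Thus $\sum|w''_m|=O(\delta^4)$ and $\|w''\|_*=O(\delta^{3/2}M^{-5/2})$. Multiply $w'+w''$ by the factor $1+O(\delta^4)+o(1)$ that enforces (2.1). By (A.11), the last term of (2.2) is now $o(M)$.

Let $n\to\infty$, then $\delta\to0$, then $T\to\infty$. If $M^6=2nG/\sigma^2$, then (A.13) and (A.14) give

$$\limsup\frac{\Delta_n^*}M\le2\|k_f\|^2+\frac{\|h\|^2}{16\pi^4}=\int_{\partial\Omega}q|\tilde f|^2|ds|.$$

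The equality is Parseval's identity, since $\int k_f(t)t^{s-1}dt=\hat\rho(s)\tilde f(1-s)$ on the right line and $\int f_1(u)u^sdu=\zeta(-s)\tilde f(s)$ on the left. Lemmas 4 and 5 complete parts (a) and (b).

If $G=0$, the same argument with $M=an^{1/6}$ gives $\limsup n^{-1/6}\Delta_n^*\le2a\|k_f\|^2$ for every $a>0$. This proves (c). ∎

## Appendix B. The Nonlinear Case

To prove Theorem 3, we construct a direction in sample space along which $\sum\varepsilon_i^2$ changes while the graph hardly moves. Take $M=n^{1/6}$. Fix $f\in\mathcal F$, the cutoff (A.9), and the corresponding $U$ and $\mathbf v$. The operator norm of $U$ is bounded, since its absolute row sums are. By (A.10), $\mathbf u=M^4\mathbf v/(nG)$ satisfies

$$|\mathbf u|^2=O(M),\qquad\mathbf u^TQ_m\mathbf g=M\beta(m/M)+O(1). \tag{B.1}$$

All bounds here are uniform in $m\le n/3$ and $\sigma^2\in[a,b]$.

**Lemma 6.** *There is a matrix $W$ with $\|W\|^2=O(M)$, $|W^TQ_m\mathbf g|=O(M^{3/4})$, and*

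$$\operatorname{tr}W=\gamma M+O(M^{3/4}),\qquad\operatorname{tr}WQ_m=\gamma M\beta(m/M)+O(M^{3/4}).$$

**Proof.** Let $J$ reverse the coordinates, $B=\operatorname{diag}(g''(1-x_i))$, and $\Pi=B(I-J)B$. Then $\Pi$ annihilates each vector $(g''(x_i)b(mx_i))_i$. By Lemma 1(b), $|\Pi Q_m\mathbf g|=O(1+M^3/m^3)$, which is $O(M^{3/4})$ for $m>M^{3/4}$. Let $\Pi_0$ project on the orthogonal complement of the vectors $\Pi Q_m\mathbf g$, $m\le M^{3/4}$, and set $W=\Pi\Pi_0U$. The two norm bounds follow.

Replacing $\Pi_0$ by $I$ changes the traces by $O(M^{3/4})$, since $I-\Pi_0$ has rank at most $M^{3/4}$. In $\operatorname{tr}BJBUP_m$, only pairs with $|x_i+x_j-1|\le C/M$ and $|x_i-x_j|\le1/m$ contribute. There are $O(n^2/(Mm))$ of these, each contributing $O(Mm/n^2)$. This trace is thus $O(1)$, and similarly $\operatorname{tr}BJBU=O(1)$. Also $\operatorname{tr}B^2U=\gamma M+O(1)$. It remains to show that

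$$\operatorname{tr}B^2UP_m=\gamma M[1-\beta(m/M)]+O(1).$$

For $m\le L$, Lemma 1(a) expresses the trace as $\int g''(1-x)^2h_m(x)\,dx+O(1)$, where $h_m(x)=\int M\kappa(M|x-x'|)\bar P_m(x,x')\,dx'$. This function has period $1/m$, is $O(m)$, and has mean $M[1-\beta(m/M)]$ by (A.5). Replacing $g''(1-x)^2$ by its subdomain means costs $O(1)$ and gives the claim.

For $m>L$, we have $U(i,j)=M/N+O(1/n)$ on the support of $P_m$. The rows of $P_m$ sum to one and have bounded absolute sums. The trace is therefore $\gamma M+O(1)$, while $M\beta(m/M)=O(1)$. ∎

**Proof of Theorem 3.** Put $Z=W\varepsilon-\sigma^2\gamma\mathbf u$ and $\xi_m=Z^TQ_my$. The leading terms of $E\xi_m$ cancel, by (B.1) and Lemma 6, and the same bounds give $E\xi_m^2=O(M^{3/2})$. A polynomial $\xi$ of degree two in normal variables satisfies $\|\xi\|_{L^r}\le(r-1)\|\xi\|_{L^2}$ for $r\ge2$ (Janson (1997), Theorem 5.10). Taking $r=\log n$ gives

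$$E\max_m|\xi_m|=O(M^{3/4}\log n).$$

The estimator is a locally Lipschitz function of $y$ with polynomial growth. By (4.1), its derivative in the direction $Z$ is at most $6n^{1/25}\max_m|\xi_m|/n$ in absolute value. Set $X=\tilde\sigma^2/\sigma^2-1$ and $\Lambda=Z^T\varepsilon/\sigma^2-\operatorname{tr}W$. Since $M^{1/4}=n^{1/24}$, Gaussian integration by parts gives

$$EX\Lambda=E\,Z^T\nabla_yX=o(M/n). \tag{B.2}$$

The score for $\tau=\log\sigma^2$ is $\ell=(|\varepsilon|^2/\sigma^2-n)/2$. We have $E\ell=E\Lambda=0$, $E\ell^2=n/2$, $E\ell\Lambda=\operatorname{tr}W$ and $E\Lambda^2\le CM$.

We finish as in the proof of the van Trees inequality (Gill and Levit (1995)). Give $\tau$ a smooth prior density $\lambda$ with finite Fisher information, supported in $[\log a,\log b]$, and include it in the expectations. Integration by parts in $\tau$ gives $EX(\ell+\lambda'/\lambda-1)=1$. For fixed $\alpha>0$, let $R=\ell+\lambda'/\lambda-1-\alpha\Lambda$. By (B.2),

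$$EXR=1+o(M/n),\qquad ER^2\le\frac n2-2\alpha\gamma M+C\alpha^2M+o(M).$$

As $\gamma>0$, a small $\alpha$ makes $ER^2\le n/2-cM$ for some $c>0$. The Cauchy-Schwarz inequality gives $EX^2\ge(2/n)(1+cM/n)$ for large $n$. The prior average of $\Delta_n$ is therefore at least $cM$, and so is its supremum. ∎

## References

Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.

Buckley, M. J., Eagleson, G. K. and Silverman, B. W. (1988). The estimation of residual variance in nonparametric regression. *Biometrika* **75**, 189-199.

Edwards, H. M. (1974). *Riemann's Zeta Function.* Academic Press, New York.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, 59-79.

Golubev, G. K. and Krymova, E. A. (2017). Noise level estimation in high-dimensional linear models (in Russian). arXiv:1711.09208.

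Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications.* University of California Press, Berkeley.

Hall, P., Kay, J. W. and Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika* **77**, 521-528.

Hall, P. and Marron, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika* **77**, 415-419.

Hedenmalm, H., Lindqvist, P. and Seip, K. (1997). A Hilbert space of Dirichlet series and systems of dilated functions in $L^2(0,1)$. *Duke Math. J.* **86**, 1-37.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* **41**, 783-801.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press, Cambridge.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd edition. Springer, Berlin.

Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* **27**, 299-337.

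Müller, H.-G. and Zhao, P.-L. (1999). Domain splitting in regression analysis. *Statistica Sinica* **9**, 571-594.

Tong, T., Ma, Y. and Wang, Y. (2013). Optimal variance estimation without estimating the mean function. *Bernoulli* **19**, 1839-1854.

Tong, T. and Wang, Y. (2005). Estimating residual variance in nonparametric regression using least squares. *Biometrika* **92**, 821-830.
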